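# A Short Proof of Bonet's Bound for Value Iteration on Stochastic Shortest-Path Problems

Claude

*Autonomous unpublished manuscript*

We give a short proof of Bonet's bound on the convergence time of value iteration on stochastic shortest-path problems with positive costs. Started from zero, each iteration closes at least the fraction $\underline g/\|J^*\|$ of the remaining gap to the optimal cost, at every state. Hence $\lceil(\|J^*\|/\underline g)\ln(\|J^*\|/\epsilon)\rceil$ iterations achieve accuracy $\epsilon<\|J^*\|$ from any admissible initial vector. This implies Bonet's bound, and the rate is attained. The proof averages two immediate inequalities about one policy and compares the result with a third.

*Key words:* Markov decision processes; stochastic shortest-path problems; value iteration
*MSC subject classification:* Primary: 90C40; secondary: 68Q25

## 1. Introduction

In a stochastic shortest-path problem (SSP), a controller steers a finite Markov system to a target and pays a positive cost at every stage until it arrives. There is no discounting, and some policies may never arrive. The dynamic programming operator $T$ therefore need not be a contraction, and the usual estimate for the speed of value iteration is unavailable.

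Let $J^*$ be the optimal cost vector, $\underline g$ the least positive cost, and $S$ the state space. Bonet [3, Theorem 4.2 and Corollary 4.1] proved that value iteration, started from any $J$ with $0\le J\le J^*$, is within $\epsilon$ of $J^*$ after

$$O\!\left(\frac{\|J^*\|^2|S|^2}{\underline g^2}+\bigl(\ln\|J^*\|+|\ln\epsilon|\bigr)\frac{\|J^*\|\,|S|}{\underline g}\right)\tag{1}$$

iterations. His proof estimates the probability that a finite-horizon policy has not yet reached the target. It uses an auxiliary process of random value vectors, a potential function, and two phases of convergence.

We show that this probability need not be estimated. It bounds the remaining error from above, and it bounds the progress of one iteration from below. It can therefore be eliminated, which leaves the statement that progress is at least a fixed fraction of the error. This gives (1) without its first term and without the factor $|S|$.

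The contribution is the proof and the one-step inequality behind it, since the order of the improved bound is known. Chen et al. [4, Lemma 1] obtain it, with larger constants, through an exponential tail bound on hitting times. For deterministic systems, Lincoln and Rantzer [8] obtain a geometric rate by an induction on multiples of $J^*$; see also Ohlin et al. [9, §4.4] and, for monotone concave operators, Du [5]. That induction can be carried over to SSPs, and we compare it with our argument in §6.

Other related results concern special cases or a posteriori bounds. When all stationary policies are proper, $T$ contracts a weighted norm (Tseng [10]). Hansen [7] uses the minimum cost to turn bounds on cost into bounds on the number of stages. For deterministic systems, Granzotto et al. [6] bound the error by the difference of consecutive iterates, which is close in spirit to our use of the last stage.

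Section 2 fixes notation, and §3 states the only assumption. Section 4 has the main results and their proofs. Section 5, which is not needed for them, recovers Bonet's auxiliary contraction theorem and treats arbitrary initial vectors. Section 6 compares the proofs.

## 2. Definitions, known facts, and notation

The model is that of [3]. It consists of:

S1. a finite state space $S$ with at least two states;

S2. a finite nonempty control set $U(s)$ at each state $s$;

S3. transition probabilities $p(s,u,s')$;

S4. a target $t\in S$, with $p(t,u,t)=1$ and $g(t,u)=0$ for all $u\in U(t)$;

S5. costs $g(s,u)>0$ at the states $s\ne t$, the least of which is $\underline g$.

A *value function* is a vector $J\in\mathbb R^S$ with $J(t)=0$, as required of initial iterates in [3]. Inequalities between vectors are componentwise, and $\|J\|=\max_s|J(s)|$. Value iteration computes $J,TJ,T^2J,\dots$, where

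$$(TJ)(s)=\min_{u\in U(s)}\Bigl\{g(s,u)+\sum_{s'}p(s,u,s')J(s')\Bigr\}.$$

A decision function $\mu$ selects a control $\mu(s)\in U(s)$ at each state. The operator $T_\mu$ is defined like $T$, with $u=\mu(s)$ in place of the minimum. Both operators are monotone. We call $\mu$ *greedy* for $J$ if $T_\mu J=TJ$.

A *policy* is a sequence $\pi=(\mu_0,\mu_1,\dots)$ of decision functions, and it is *stationary* if they are all equal. Let $X_0=s,X_1,\dots$ be its trajectory from $s$, and put

$$C_n^\pi(s)=E_\pi\sum_{k=0}^{n-1}g(X_k,\mu_k(X_k)),\qquad q_n^\pi(s)=P_\pi(X_n\ne t).$$

The total cost of $\pi$ is $J_\pi=\lim_n C^\pi_n$, and $J^*=\inf_\pi J_\pi$. A value function is *admissible* if $0\le J\le J^*$, and *consistent* if $0\le J\le TJ$.

We use the textbook fact that value iteration solves finite-horizon problems (Bertsekas [1]):

$$(T^nJ)(s)=\min_\pi\bigl\{C_n^\pi(s)+E_\pi J(X_n)\bigr\}.\tag{2}$$

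Indeed, the expression in braces is $(T_{\mu_0}\cdots T_{\mu_{n-1}}J)(s)$. By monotonicity it is at least $(T^nJ)(s)$, with equality when each $\mu_k$ is greedy for $T^{n-1-k}J$. In particular,

$$V_n:=T^n0$$

is the least expected cost of the first $n$ stages.

## 3. Assumptions

**Assumption 3.1.** *Some stationary policy is proper, that is, it reaches $t$ with probability one from every state.*

Bonet's second assumption, the absence of self-loops, is not needed. Assumption 3.1 has two standard consequences, both taken as known in [3]; see also [1, 2].

(a) $J^*$ is finite, it is the cost of a stationary policy $\mu^*$, and $TJ^*=J^*$.

(b) Consistent value functions are admissible.

We recall the reasons for completeness. A proper policy has finite cost, because a finite absorbing chain has finite mean absorption time. By (2), $V_n$ therefore increases to a finite limit $V\le J^*$, and $TV=V$ by continuity. If $\mu^*$ is greedy for $V$, then $C_n^{\mu^*}=T_{\mu^*}^n0\le T_{\mu^*}^nV=V$. Thus $J_{\mu^*}\le V\le J^*$, which gives (a). Next, $\underline g\sum_n q_n^{\mu^*}\le J^*$, so $q_n^{\mu^*}\to0$. For consistent $J$, (2) gives $J\le T^nJ\le J^*+\|J\|q_n^{\mu^*}$, and (b) follows.

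## 4. Convergence time of value iteration

Put

$$\theta=\underline g/\|J^*\|.$$

Since $J^*(s)\ge\underline g$ for $s\ne t$, we have $0<\theta\le1$. The first result describes a single iteration.

**Theorem 4.1.** *For every $n\ge0$,*

$$J^*-V_{n+1}\le(1-\theta)(J^*-V_n).$$

*Remark.* The factor cannot be improved for any $\theta$ or $|S|$. Place the nontarget states on a directed cycle. Give each a single control of cost $\underline g$, which leads to $t$ with probability $\theta$ and otherwise to the next state. Off the target, $J^*=\underline g/\theta$ and $J^*-V_n=(1-\theta)^nJ^*$.

**Theorem 4.2.** *Let $J$ be admissible and $\epsilon>0$. For every $n\ge 0$,*

$$0\le J^*-T^nJ\le(1-\theta)^nJ^*.$$

*In particular, $\|J^*-T^nJ\|\le\epsilon$ whenever $n\ge(\|J^*\|/\underline g)\ln(\|J^*\|/\epsilon)$.*

The main results of [3] follow at once.

**Corollary 4.1** (Bonet [3, Theorem 4.2 and Corollary 4.1])**.** *If $J$ is consistent or admissible, then $\|J^*-T^nJ\|\le\epsilon$ for all $n\ge0$ that are at least the expression inside (1).*

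*Proof.* By (b), $J$ is admissible in either case. If $\epsilon\ge\|J^*\|$, every $n\ge0$ works. Otherwise $0<\ln(\|J^*\|/\epsilon)\le\ln\|J^*\|+|\ln\epsilon|$, so the second term of (1) is already at least the threshold in Theorem 4.2. □

**Corollary 4.2** (Bonet [3, Corollary 4.2])**.** *On a class of models in which $\|J^*\|/\underline g$ is polynomially bounded, value iteration from an admissible $J$ reaches accuracy $\epsilon$ in time polynomial in the input size and $|\ln\epsilon|$.*

*Proof.* The number of iterations is polynomial by Theorem 4.2, since $\ln\|J^*\|=\ln(\|J^*\|/\underline g)+\ln\underline g$. Each iteration takes polynomially many arithmetic operations. The numbers have polynomial length: if $D$ is a common denominator of the rational input, including $J$, then $D^{k+1}T^kJ$ is integral and $0\le T^kJ\le J^*$. □

### 4.1. Proofs

**Proof of Theorem 4.1.** Fix an initial state $s$ and a policy $\pi$ that is optimal for $n+1$ stages. Let $C$ be the expected cost of its first $n$ stages, and let $q$ be the probability that it has not reached the target after them. Then

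$$\begin{aligned}
V_n(s)&\le C &&\text{(follow $\pi$ for $n$ stages),}\\
J^*(s)&\le C+q\,\|J^*\| &&\text{(follow $\pi$ for $n$ stages, then act optimally),}\\
V_{n+1}(s)&\ge C+q\,\underline g &&\text{(off the target, the last stage of $\pi$ costs at least $\underline g$).}
\end{aligned}$$

Average the first two lines with weights $1-\theta$ and $\theta$, and use the third:

$$(1-\theta)V_n(s)+\theta J^*(s)\;\le\;C+q\,\underline g\;\le\;V_{n+1}(s).$$

Subtracting from $J^*(s)$ gives the claim. □

**Proof of Theorem 4.2.** Applying $T^n$ to $0\le J\le J^*$ gives $V_n\le T^nJ\le J^*$. By Theorem 4.1 and $V_0=0$,

$$0\le J^*-T^nJ\le J^*-V_n\le(1-\theta)^nJ^*\le e^{-n\theta}J^*.\qquad\square$$

## 5. Two further bounds

A trajectory that is off the target at time $n$ has paid at least $\underline g$ at each earlier stage. Every policy therefore satisfies

$$C_n^\pi\ge n\,\underline g\,q_n^\pi.\tag{3}$$

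This gives a bound relative to the initial error.

**Theorem 5.1.** *If $J$ is admissible and $K\ge1$ is an integer, then $\|J^*-T^KJ\|\le\|J^*-J\|/(K\theta)$.*

*Proof.* Fix $s$, let $\pi$ attain the minimum in (2) for $(T^KJ)(s)$, and put $q=q_K^\pi(s)$. By (3), $K\underline g\,q\le C_K^\pi(s)\le(T^KJ)(s)\le\|J^*\|$, so $q\le1/(K\theta)$. Using the same $\pi$ in (2) for $T^KJ^*=J^*$ gives

$$0\le J^*(s)-(T^KJ)(s)\le E_\pi(J^*-J)(X_K)\le q\,\|J^*-J\|.\qquad\square$$

The last display is also the starting point of Bonet's analysis. His Theorem 4.1 assumes that $J$ is consistent and that

$$(1+|S|)\|J^*\|+(1+K)^2\|TJ-J\|\le\alpha(1+K)\underline g$$

for some $K\ge0$ and $0\le\alpha<1$. This forces $K\ge1$ and $2\|J^*\|\le2\alpha K\underline g$, so $1/(K\theta)\le\alpha$. Since $T^K$ preserves admissibility, repeated use of Theorem 5.1 yields his conclusion, $\|J^*-T^{nK}J\|\le\alpha^n\|J^*-J\|$.

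The next result covers arbitrary initial vectors, a case left open in [3].

**Theorem 5.2.** *Let $J$ be any value function, and let $m\ge1$ be an integer with $m\underline g\ge\|J\|$. For every $n\ge0$,*

$$\|J^*-T^{m+n}J\|\le m(1-\theta)^n\|J^*\|.$$

*Proof.* By (3), $C_m^\pi\ge\|J\|q_m^\pi$ for every $\pi$, so (2) gives $T^mJ\ge0$. Hence

$$T^{m+n}J\ge V_n\ge J^*-(1-\theta)^nJ^*.$$

For the other direction, put $k=m+n$. We have $V_k+\underline g\,q_k^{\mu^*}\le C_{k+1}^{\mu^*}\le J^*$. Using $\mu^*$ in (2) therefore gives

$$T^kJ-J^*\le\|J\|\,q_k^{\mu^*}\le m(J^*-V_k)\le m(1-\theta)^nJ^*.\qquad\square$$

The delay of $m$ iterations cannot be avoided in general, as a variant of an example in [2] shows. Take one nontarget state $s$ with two controls of cost $\underline g$, one staying at $s$ and one moving to $t$. From $J(s)=-m\underline g$, the iterates are $(k-m)\underline g$ for $k\le m$, while $J^*(s)=\underline g$.

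## 6. Summary and conclusions

Bonet's theorem follows, with a sharp rate, from three inequalities about one finite-horizon policy. The comparison in the second of them also underlies the arguments of [3] and [4]. Those arguments must then show that the probability $q$ is small, by a potential function or by a tail bound. The first and third inequalities remove that step.

The shortest alternative we know is the induction of Lincoln and Rantzer [8] and of the theory of concave operators [5], carried over to SSPs. One introduces the lower bounds $(1-c)J^*$ for $0\le c\le1$. Concavity of $T$, Bellman's equation, and $T0\ge\theta J^*$ show that applying $T$ improves $c$ to $(1-\theta)c$, and Theorem 4.2 follows. The two arguments are related, since in operator language ours reads

$$T^{n+1}0=T^n(T0)\ge T^n(\theta J^*)\ge(1-\theta)T^n0+\theta J^*.$$

That induction is itself short, so the saving over it is smaller than the saving over [3] and [4]. Still, the proof of Theorem 4.1 needs no family of comparison functions, no induction hypothesis, and no appeal to concavity or Bellman's equation. Each of its three inequalities is read off from the meaning of $V_n$ and $J^*$. It also gives more. The induction places the error below a geometric sequence, whereas Theorem 4.1 shows that, from zero, the error itself shrinks by the factor $1-\theta$ at every state and every iteration.
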